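# S\*-parallel: A Tight log² k Bound for Deterministic Multi-Goal Search with One Agent per Terminal

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Multi-Goal Path Finding (MGPF) when each of the $k$ terminals runs its own search and every search expands one node per round. The heuristics are consistent, no search passes through another terminal, and only rounds are counted. Let $M^*$ be the number of rounds that a schedule knowing the instance needs to certify the minimum spanning tree of the terminals by strict pairwise bounds. We prove that every deterministic algorithm needs $\Omega(M^*\log^2 k)$ rounds on some instances to find any feasible path, even with free communication. We also give a deterministic algorithm that finds the tree, and hence a 2-approximation, in $O(M^*\log^2 k)$ rounds. Without heuristics, $M^*$ rounds suffice.

## Introduction

An instance of MGPF consists of a connected undirected graph with non-negative edge costs, an origin, a destination and a set of goals. These $k$ nodes are the *terminals*. The task is to find a cheap walk from the origin to the destination through all the goals. A walk of at most twice the optimal cost is obtained by doubling a Minimum Spanning Tree (MST) of the metric completion of the terminals (Kou, Markowsky, and Berman 1981; Chour, Rathinam, and Ravi 2021).

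The S\* framework of Chour, Rathinam, and Ravi builds this tree by heuristic search. In its unmerged variant, every terminal keeps its own closed and open sets and nominates a node, and the best nominee is expanded. The authors suggest decentralized implementations as future work. The natural one places an agent at each terminal and lets all $k$ agents expand a node at once.

This article determines how good a deterministic implementation of this kind can be. An agent faces two uncertainties. It does not know which destinations matter for the tree. For a destination that does matter, it does not know whether the work is better done from its own end or from the other. We compare with the time $M^*$ of a schedule that knows both answers, and show that the two uncertainties together cost a factor of $\Theta(\log^2 k)$. The lower bound (Theorem 1) holds for finding any feasible path, so giving up the 2-approximation does not help. The upper bound (Theorem 2) is attained by an algorithm we call S\*-parallel. Simply expanding all the nominees can lose a factor of $k-1$.

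The closest earlier work concerns two terminals. Eckerle et al. (2017) identified pairs of nodes of which one must be expanded. Chen et al. (2017) showed that a factor of 2 against the smallest cover of these pairs is attainable and is optimal for deterministic algorithms. Shaham et al. (2018) sharpened the pairs for consistent heuristics. Our benchmark is the $k$-terminal version of their cover, measured by the largest share of any agent. Instance optimality of sequential bidirectional search without heuristics is studied by Haeupler et al. (2025) and Bertram et al. (2026). Erlebach, Hoffmann, and de Lima (2021) introduced competitive analysis of parallel query rounds. They find the minima of $m$ sets of uncertain values in $(2+\varepsilon)\,\mathrm{opt}+O(\varepsilon^{-1}\log m)$ rounds. In their model any processor can make any query, whereas here the work is tied to an agent.

Our claims are limited to the model defined next. In particular, the lower bound does not cover randomized algorithms, or agents that take over each other's open sets as in the merged variant of S\*.

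## Background and Preliminaries

Let $T$ be the set of terminals, with $k=|T|\ge2$. Each $t\in T$ has a consistent heuristic $h_t$: we have $h_t(t)=0$ and $|h_t(u)-h_t(v)|\le c(u,v)$ on every edge. Put
$$\Delta(u,v)=\max_{t\in T}|h_t(u)-h_t(v)|.$$
This function obeys the triangle inequality and is at most the cost of any $u$–$v$ path. Let $d_t(u)$ be the least cost of a $t$–$u$ path with no terminal in its interior. Minima over empty sets are $\infty$.

**The model.** Agent $t$ has a closed set $C_t$, initially $\{t\}$. It has *generated* the nodes in or adjacent to $C_t$. Its open set $O_t$ consists of the generated non-terminals outside $C_t$. For a generated node $u$, let $g_t(u)$ be the least cost of a $t$–$u$ path whose nodes, except possibly $u$, lie in $C_t$.

In a *round*, each agent may expand one node of its open set, moving it to its closed set. The algorithm sees all edges incident to closed nodes and all heuristic values of generated nodes. It may output only edges it has seen. Computation and communication are free.

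**Pairwise bounds.** For a pair of terminals $e=\{s,t\}$, let $U_e$ be the minimum of $g_s(w)+g_t(w)$ over the nodes $w$ generated by both agents. When finite, it is the cost of a known $s$–$t$ walk. Let
$$\ell_e=\min\{g_s(u)+\Delta(u,v)+g_t(v): u\in O_s,\ v\in O_t\},$$
and call a minimizing $(u,v)$ a *witness*. This bound is at least as strong as the *fmin* and *gmin* bounds on the same open sets.

For a nonempty $A\subsetneq T$, let $\delta(A)$ be the set of pairs with exactly one end in $A$. Let $U_A$ and $\ell_A$ be the minima of $U_e$ and $\ell_e$ over $\delta(A)$. Let $\beta(A)$ be the least cost of a path from $A$ to $T\setminus A$.

**Lemma 1.** *(a) $\ell_e$ never decreases. (b) $\min\{U_A,\ell_A\}\le\beta(A)\le U_A$.*

*Proof.* (a) Take a witness at a later time, together with the two paths defining its $g$-values. On each path, take the first node that was not closed at the earlier time. These nodes were open then. By the properties of $\Delta$, they gave a value no larger than that of the witness.

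(b) The second inequality is immediate. For the first, take a path $x_0,\dots,x_n$ of cost $\beta(A)$ from some $s\in A$ to some $t\in T\setminus A$. Passing to a subpath, we may assume that it has no interior terminal. Let $x_i$ be its first node outside $C_s$ and $x_j$ its last node outside $C_t$. If $j\le i$, both agents have generated $x_i$, and $U_A\le\beta(A)$. Otherwise $x_i\in O_s$ and $x_j\in O_t$, and $\ell_A\le\beta(A)$. ∎

**The benchmark.** Let $b(s,t)$ be the largest edge cost on the $s$–$t$ path in an MST of the metric completion. Equivalently, it is the least threshold at which the metric completion connects $s$ and $t$. If $\ell_{\{s,t\}}<b(s,t)$, nothing these two agents have seen excludes an edge between the witness nodes that would improve the tree. Call the pair *live* if $\ell_{\{s,t\}}\le b(s,t)$. We include equality so that the benchmark does not profit from lucky tie-breaking.

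A *conflict* of $\{s,t\}$ is a pair of non-terminals $(u,v)$ with
$$d_s(u)+\Delta(u,v)+d_t(v)\le b(s,t).$$
A witness of a live pair is a conflict. A *cover* is a family of node sets $(K_t)_{t\in T}$ such that $u\in K_s$ or $v\in K_t$ for every conflict of every pair. Define $M^*$ as the least positive integer for which some cover has $|K_t|\le M^*$ for all $t$.

**Lemma 2.** *$M^*$ is the least positive number of rounds after which some schedule has no live pair.*

*Proof.* Given a cover, let each agent $t$ expand open nodes of $K_t$ as long as there are any. Afterwards, a witness of a live pair would be an uncovered conflict.

Conversely, suppose a conflict has $u\notin C_s$ and $v\notin C_t$. The first non-closed nodes on the paths defining $d_s(u)$ and $d_t(v)$ show that the pair is live. So when no pair is live, the sets $C_t\setminus\{t\}$ form a cover. ∎

Since $h_t(v)\le d_t(v)$, every conflict satisfies
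$$d_s(u)+h_t(u)\le b(s,t).\tag{1}$$
Without re-prioritization, S\*-unmerged expands from $s$ every node for which (1) is strict before it connects $s$ and $t$. Thus, apart from ties, $M^*$ is at most the size of its largest single closed set.

## The Adversary

Fix a deterministic algorithm. The adversary builds the graph as the algorithm explores it. It keeps the terminals disconnected for $L^2M$ rounds, where $L=\Omega(\log k)$, while ensuring that $M^*\le 8M$. Repeatedly shrinking a set of active agents is an idea from lower bounds for online load balancing (Azar, Naor, and Rom 1995). Here $L$ such processes run concurrently at different speeds, so that the algorithm cannot finish a later one in advance.

**Terminals.** Let $L$ be a sufficiently large power of two.

- There are *levels* $1,\dots,L$, each with $4^{4L}$ *blocks*.
- Each block has $64^{3L+1}$ terminals called *hubs*. Let $H$ be the total number of hubs.
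- There are $32\cdot 8^L LH$ *teams*. Each team has one terminal, called a *scout*, in every block.

This makes $2^{O(L)}$ terminals. Given $k$, take the largest $L$ that fits, so $L=\Omega(\log k)$. Choose the origin and destination arbitrarily. Fix any integer $M\ge k$, and put $\Gamma=4M$ and $W=(L+1)\Gamma$.

**Edges.** One path with edges of cost $2W$ passes through all the hubs and any surplus terminals. For each team, another such path passes through its scouts.

Between each hub and each scout of the same block there is a *link*, which has the level of that block. A link consists of two *chains*, one hanging from each of its terminals. A chain is a path of non-terminals with unit edge costs, whose first node is attached to its terminal by an edge of cost $W$. A link of level $j$ may be *joined* by an edge of cost $j\Gamma$ between the last nodes of its chains.

**Heuristics.** For a terminal $a$, let
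$$h_a(u)=\begin{cases}0&\text{if }u=a,\\ W&\text{if $u$ is on a chain hanging from }a,\\ W+j\Gamma&\text{if $u$ is on the other chain of a level-$j$ link of }a,\\ 2W&\text{otherwise.}\end{cases}$$
The value changes by at most $2W$ between terminals and by at most $W$ on an attaching edge. It is constant along a chain and changes by at most $j\Gamma$ on a joining edge of level $j$. So the heuristics are consistent whichever links are joined.

**Growing the chains.** Initially every chain has one node and every link is *growing*. When the last node of a chain of a growing link is expanded, the adversary appends a new node. Only the agent from which the chain hangs can reach it. The last nodes of a growing link are always unexpanded. Between rounds, the adversary may therefore *freeze* the link, joined or not, without contradicting anything the algorithm has seen. A frozen link never changes.

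For a hub $s$ and a scout $t$, let $x(s,t)$ be the number of nodes appended to the hub's chain of their link, divided by $M$. Let $y(t,s)$ be the same quantity for the scout's chain. A set in the second argument denotes a sum.

The adversary uses three rules.

- A link is frozen as soon as $y(t,s)=1$.
- All hubs and scouts start *active*. To *deactivate* one is to freeze all its links.
- To *retire* a team in phase $i$ is to join one of its growing links of level $i$ and then deactivate all its scouts. No other links are ever joined.

**Schedule.** There are $L$ phases, each with $L$ stages of $M$ rounds. For each level $j\ge i$, phase $i$ is divided into *periods* of
$$m_{ij}=\min\{2^{j-i},L\}$$
stages. Each period ends with a *purge* of that level.

```
Algorithm 1: Adversary
for phase i = 1, ..., L:
    for stage q = 1, ..., L:
        answer M rounds
        for each level j ≥ i such that m_ij divides q:      // purge
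            make the choices of Lemma 4 for level j
            retire the exceptional teams
            deactivate the unchosen hubs of level j
            deactivate the unchosen scouts of level j
    if i < L: retire the remaining teams not kept by Lemma 5
    else:     retire all remaining teams
    deactivate all hubs of level i, then all scouts of level i
```

Since $\sum_{a=0}^{L-1}(L/2^a+1)\le3L$, each level is purged at most $3L$ times, and each phase contains at most $3L$ purges. A purge will divide the number of active hubs in each block of its level by exactly 64. It will divide the number of active scouts of that level in each remaining team by exactly 4. Hence, until the last line of phase $j$, each block of level $j$ has at least 64 active hubs, and each unretired team has at least $4^L$ active scouts of level $j$.

### Correctness of the adversary

A scout of level $j$ is *relevant* unless its team has been retired in a phase before $j$. Consider a block whose set of active hubs is $Z$. For $s\in Z$, define the following sums over the scouts of the block:
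$$X(s)=\sum_{t\text{ active}}x(s,t),\qquad P(s,Z)=\sum_{t\text{ relevant}}x(s,t)\,y(t,Z\setminus\{s\}).$$
The second sum measures the work $s$ has spent on scouts that have themselves worked toward other active hubs. We maintain this invariant.

**(I)** At the start of a period of $m$ stages, all active hubs $s$ and active scouts $t$ of that level satisfy
$$y(t,Z)\le m,\qquad X(s)\le m,\qquad P(s,Z)\le m^2.$$

Initially all these quantities are zero. An agent appends at most $mM$ nodes in a period. So throughout the period,
$$y(t,Z)\le2m,\qquad X(s)\le2m,\qquad P(s,Z)\le5m^2.\tag{2}$$
For the last bound, the scouts that were inactive at the start contribute at most $m^2$, and the others contribute at most $2m\cdot2m$.

These bounds show that a team can always be retired. In phase $i$, level $i$ has $m=1$. An active scout of that level therefore has at most two frozen links to its 64 or more active hubs, so it has a growing link. The link that is joined has $x\le2$ and $y\le1$. It gives a hub–scout path of cost at most
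$$2W+i\Gamma+3M<2W+(i+1)\Gamma\le3W.\tag{3}$$

To restore (I), we use a standard rounding fact from discrepancy theory (cf. Beck and Fiala 1981).

**Lemma 3.** *For $v_1,\dots,v_n\in\mathbb R^D$ and $\theta\in[0,1]$, there is a $z\in[0,1]^n$ with $\sum_\sigma z_\sigma v_\sigma=\theta\sum_\sigma v_\sigma$ and at most $D$ fractional coordinates.*

*Proof.* The solutions form a nonempty polytope. At a vertex, the vectors with fractional coefficients are linearly independent. ∎

**Lemma 4.** *Suppose (2) holds at the end of a period of level $j$. One can choose a set $Z'\subseteq Z$ of size $|Z|/64$ in each block of the level, at most $H$ exceptional teams, and a quarter of the active level-$j$ scouts of every other unretired team, so that after the purge all active hubs and scouts of the level satisfy*
$$y(t,Z')\le m/2,\qquad X(s)\le m,\qquad P(s,Z')\le m^2.$$

*Proof.* We first choose the hubs. In each block independently, draw a uniformly random $Z^*\subseteq Z$ of size $|Z|/32$. Given $s\in Z^*$, any other hub of $Z$ lies in $Z^*$ with probability at most $1/32$. By (2) and Markov's inequality, $P(s,Z^*)>m^2$ then has probability at most $5/32$. So the probability that this happens for more than half of $Z^*$ is at most $5/16$.

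Condition on the complementary event in each block. The blocks remain independent, and probabilities within a block at most double. Let $Z'$ be a half of $Z^*$ consisting of hubs with $P(s,Z^*)\le m^2$. These hubs also have $P(s,Z')\le m^2$.

Call an active scout $t$ *heavy* if $y(t,Z^*)>m/2$. Before conditioning, $y(t,Z^*)$ has mean at most $m/16$. So after conditioning, $t$ is heavy with probability at most $1/4$. The $r\ge4^L$ active level-$j$ scouts of a team lie in distinct blocks. By Hoeffding's inequality, more than half of them are heavy with probability at most $e^{-r/8}$. There are only $2^{O(L)}$ teams, so for large $L$ we can fix an outcome in which this happens to no team.

We now choose the scouts. In each unretired team $\sigma$, take two disjoint sets $A_\sigma$ and $B_\sigma$, each consisting of $r/4$ active level-$j$ scouts that are not heavy. Set $x(s,t)=0$ where there is no link. Apply Lemma 3 with $\theta=1/2$ to the vectors $\big(x(s,A_\sigma)-x(s,B_\sigma)\big)_s$, where $s$ ranges over the chosen hubs. For each such $s$,
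$$\sum_\sigma\big[z_\sigma x(s,A_\sigma)+(1-z_\sigma)x(s,B_\sigma)\big]=\frac12\sum_\sigma x(s,A_\sigma\cup B_\sigma)\le m.$$
Declare the at most $H$ teams with fractional $z_\sigma$ exceptional. In the other teams, choose $A_\sigma$ if $z_\sigma=1$ and $B_\sigma$ if $z_\sigma=0$. Then $X(s)\le m$. Retiring teams and deactivating scouts increases none of the three quantities. ∎

**Lemma 5.** *Suppose $n$ teams are unretired after the purges of a phase $i<L$. Assign to each hub at most two sums of non-negative terms, with one term per unretired team. One can keep at least $n/4-3H$ teams so that every sum, restricted to the kept teams, is at most a quarter of its former value.*

*Proof.* Apply Lemma 3 with $\theta=1/4$, using one coordinate per sum and one coordinate equal to 1 for every team. Keep the teams with $z_\sigma=1$. At most $2H+1\le3H$ coordinates of $z$ are fractional. ∎

We apply Lemma 5 to the hubs of the levels $j>i$. The relevant scouts of these levels are exactly those of the unretired teams. For an active hub, the two sums are $X(s)$ and $P(s,Z)$. For an inactive hub, the sum is its debt, defined below.

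Within a phase, Lemma 4 restores (I). Between phases, $m$ at most halves. Lemma 4 gives $y(t,Z)\le m/2$, and Lemma 5 then gives $X(s)\le m/4$ and $P(s,Z)\le m^2/4$. Thus (I) always holds.

**The search is slow.** Let $n_i$ be the number of unretired teams at the start of phase $i$. The purges of a phase retire at most $3LH$ teams. If $i<L$ and $n_i\ge32LH$, then
$$n_{i+1}\ge(n_i-3LH)/4-3H\ge n_i/8.$$
By the choice of $n_1$, we get $n_L\ge32LH$. So some team is retired only at the very end. After $L^2M$ rounds, the algorithm has seen no path from this team to the hubs and cannot output a feasible walk. If it halts earlier, the adversary finishes its schedule with idle rounds. The final graph is finite and connected, and the deterministic algorithm repeats the same run on it.

**The cover is small.** We charge every link to one of its ends. Suppose hub $s$ is deactivated, and let $Z$ be the set of active hubs of its block just before that step. Its link to $t$ is charged to $s$ if $t$ is active or $y(t,Z\setminus\{s\})\ge1$. Otherwise it is charged to $t$.

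The *debt* of $s$ is the sum of $x(s,t)$ over the relevant scouts $t$ whose links are charged to $s$. Suppose $s$ has level $j$ and is deactivated in phase $i$. By (2), its debt at that moment is at most
$$X(s)+P(s,Z)\le7m_{ij}^2\le7\cdot4^{j-i}.$$
The debt never increases, and Lemma 5 divides it by at least four at the end of each of the phases $i,\dots,j-1$. So the final debt is at most 7.

Now consider the links charged to a scout $t$. Among their hubs, let $s$ be one that was deactivated first, with $Z$ as above. At that moment $t$ was inactive, so its $y$-values were final, and $y(t,Z\setminus\{s\})<1$. All the other links charged to $t$ lead into $Z\setminus\{s\}$. Also $y(t,s)\le1$. So the $y$-values of the links charged to $t$ sum to at most 2.

For each terminal $a$, let $K_a$ contain its own chain in every link that is charged to it and has a relevant scout. If $a$ is a scout with a joined link, add both chains of that link. A hub receives at most $7M+k$ nodes, and a scout at most $(2M+k)+(3M+2)$. Both numbers are at most $8M$.

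It remains to check that these sets form a cover. Let $(u,v)$ be a conflict of any two terminals $s$ and $t$. By (3), $b(s,t)<3W$. Since $d_s(u)$ is finite, $u$ lies in a link of $s$, and $d_s(u)\ge W$. Then (1) gives $h_t(u)<2W$, so $u$ lies in a link between $s$ and $t$. By symmetry, $v$ lies in the same link.

Let $j$ be the level of this link and $i$ the phase in which its team was retired. Whichever chain contains $u$, we have $d_s(u)+h_t(u)\ge2W+j\Gamma$. By (3), $b(s,t)<2W+(i+1)\Gamma$. Hence $j\le i$, and the scout is relevant. If the link is joined, the scout's set contains both chains. If it is not, $u$ lies on the chain of $s$ and $v$ on the chain of $t$, and the end that was charged covers the conflict. We have proved the following.

**Theorem 1.** *There is a constant $\gamma>0$ such that, for all sufficiently large $k$, all integers $M\ge k$ and every deterministic algorithm in the model above, there is an instance with $k$ terminals, positive integer costs and consistent heuristics on which $M^*\le8M$, but the algorithm finds no feasible MGPF walk within $\gamma M\log^2k$ rounds.*

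Since $M$ can be arbitrarily large, allowing an additive term that depends only on $k$ does not improve the ratio.

## S\*-parallel

S\*-parallel maintains a forest on $T$ and merges its components in phases, as in Borůvka's algorithm. A component $A$ is *ready* if $U_A\le\ell_A$. In each stage, every component spreads one unit of priority over its outgoing pairs. Afterwards it shifts weight toward the pairs whose bounds remain lowest. This step follows the iterative reweighting of Clarkson (1995).

```
Algorithm 2: S*-parallel
start with singleton components; stop as soon as one component remains
for M = 1, 2, 4, ...:
    repeat ⌈log_{4/3} k⌉ times:                               // phase
        w_A(e) := 1 for every component A and every e in δ(A)
        repeat Q = ⌈11 log_2 k⌉ times:                        // stage
            p_e := sum, over A with e in δ(A), of w_A(e) / w_A(δ(A))
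            Serve(p, 320M)
            for each component A:
                sort δ(A) by increasing ℓ_e
                take the longest prefix of weight at most w_A(δ(A))/4
                multiply w_A by 4 on this prefix
        while some current component A is ready:
            add a pair attaining U_A, with its walk, to the forest
```

The procedure *Serve* turns priorities into expansions. Each pair pays credit to both nodes of a witness, as in the vertex cover algorithm of Bar-Yehuda and Even (1981). Write $p(s)=\sum_{e\ni s}p_e$, which is positive. An open node is *due* for an agent if that agent's credit for it is at least 1.

```
Algorithm 3: Serve(p, τ)
set every agent's credit for every node to 0
repeat for τ rounds:
    F := the agents that have no due node
    for each pair e = {s,t} within F with ℓ_e < ∞:
        take a witness (u,v) of e
        add p_e / (4 p(s)) to the credit of s for u
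        add p_e / (4 p(t)) to the credit of t for v
    each agent outside F expands one due node
```

### Correctness of S\*-parallel

By Lemma 1(b), a ready component has $U_A=\beta(A)$. Each added pair is therefore a cheapest edge of the metric completion leaving a current component, and its walk has least cost. By the cut property, the forest always extends to an MST. It remains to bound the number of rounds.

**Lemma 6.** *The pairs that are live at the end of* Serve$(p,\tau)$ *have total priority at most $(20M^*/\tau)\sum_ep_e$.*

*Proof.* An agent receives at most $1/4$ of a credit per round. In each round that it spends outside $F$, it expands a different node with credit at least 1. So it is outside $F$ in at most $\tau/4$ rounds, and any two agents are both in $F$ in at least $\tau/2$ rounds. A node receives credit only in rounds that it starts with credit below 1, so no credit exceeds $5/4$.

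Fix a cover with all $|K_s|\le M^*$, and let
$$\Phi=\sum_{s\in T}4p(s)\sum_{u\in K_s}\mathrm{credit}_s(u).$$
Then $\Phi\le5M^*\sum_sp(s)=10M^*\sum_ep_e$.

A pair $e$ that is live at the end was live throughout, by Lemma 1(a). Whenever both its agents are in $F$, its witness is a conflict, so its payments raise $\Phi$ by at least $p_e$. Thus $\Phi\ge(\tau/2)\sum_{e\text{ live}}p_e$. ∎

**Lemma 7.** *If $M\ge M^*$, a phase that starts with $n\ge2$ components ends with at most $3n/4$.*

*Proof.* Say that $e\in\delta(A)$ *blocks* $A$ if $\ell_e\le\beta(A)$. A blocking pair $\{s,t\}$ is live, because the MST path from $s$ to $t$ leaves $A$ and so $\beta(A)\le b(s,t)$. The pairs blocking $A$ form a prefix of the sorted list $\delta(A)$.

Call a stage *good* for $A$ if, just after *Serve*, these pairs carry at most a quarter of the weight $w_A(\delta(A))$. Since $\sum_ep_e=n$, Lemma 6 shows that the blocking fractions of all the components sum to at most $n/16$. So each stage fails to be good for at most $n/4$ components. Consequently, at least $n/2$ components have at least $Q/2$ good stages.

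Let $A$ be such a component, and suppose a pair $e$ blocks it after the last stage. By Lemma 1(a), $e$ blocked $A$ throughout the phase. Its weight was therefore quadrupled in every good stage, and $w_A(e)\ge2^Q$. But the total weight starts below $k^2$ and grows by a factor of at most $7/4$ per stage. This is a contradiction, since $(8/7)^Q>k^2$.

Hence $\ell_A>\beta(A)$, and $A$ is ready by Lemma 1(b). When the final loop ends, each of these components has been merged with at least one other. The number of components thus falls by at least $n/4$. ∎

By Lemma 7, the algorithm stops no later than the first value $M\ge M^*$, and this value is less than $2M^*$. Each value of $M$ uses $O(M\log^2k)$ rounds. Summing over the powers of two gives the matching upper bound.

**Theorem 2.** *In the model above, on every instance with $k\ge2$ terminals and consistent heuristics, the deterministic algorithm S\*-parallel finds an MST of the metric completion, with its least-cost paths, in $O(M^*\log^2k)$ rounds. The tree yields a 2-approximation for MGPF.*

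## Comparisons

### Impact of the nomination rule

Suppose each agent expands its open node of least $f=g+h$, where $h$ is minimized over its destinations, as in S\*. Allow it to drop a destination the moment that pair stops being live. This rule can still need $(k-1)M^*$ rounds to determine the tree.

Use the links and heuristics of the adversary, now with $\Gamma=2kM$ and $W=(k+1)\Gamma$. Take terminals $t_1,\dots,t_k$. Between $t_i$ and $t_{i+1}$, place an edge of cost $3W-1$ and an unjoined link of level $i$. Its chain at $t_i$ has $M$ nodes, and its chain at $t_{i+1}$ has $kM$ nodes. The short chains form a cover, so $M^*\le M$.

Agent $t_{i+1}$ prefers its long chain until $t_i$ has finished its short chain. The short chains are therefore explored one after another. Before round $(k-1)M$, the last link could still turn out to be joined, which would change the tree.

### Impact of the heuristics

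If all heuristics are zero, there is no overhead. Fix an optimal cover, and let $r_t$ be the least value of $d_t$ on a non-terminal outside $K_t$. The cover condition gives $r_s+r_t>b(s,t)$ for every pair.

Let each agent run Dijkstra's algorithm. All non-terminals with $d_t<r_t$ lie in $K_t$, so they are closed after $M^*$ rounds. No pair is then live, and by Lemma 1(b) every nonempty proper subset of $T$ is ready. The tree is obtained without further expansions. Heuristics can reduce $M^*$, and Theorem 1 shows that deterministic agents cannot always realize all of that reduction.

## Conclusions

With one agent per terminal, each confined to its own search, the best deterministic overhead against the clairvoyant pairwise schedule is $\Theta(\log^2k)$. The bound is the same whether the agents must find the terminal MST or merely a feasible path. Our adversary chooses chain lengths in response to the algorithm, and whether randomization lowers the overhead remains open. It also remains open how much communication is needed to attain the upper bound.

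## References

- Azar, Y.; Naor, J.; and Rom, R. 1995. The competitiveness of on-line assignments. *Journal of Algorithms* 18.
- Bar-Yehuda, R.; and Even, S. 1981. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms* 2.
- Beck, J.; and Fiala, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3.
- Bertram, C.; Jensen, M. V.; Thorup, M.; Wang, H.; and Yan, S. 2026. Instance-optimality of bidirectional Dijkstra on simple graphs. arXiv:2608.24380.
- Chen, J.; Holte, R. C.; Zilles, S.; and Sturtevant, N. R. 2017. Front-to-end bidirectional heuristic search with near-optimal node expansions. *IJCAI*. arXiv:1703.03868.
- Chour, K.; Rathinam, S.; and Ravi, R. 2021. S\*: A heuristic information-based approximation framework for multi-goal path finding. *ICAPS*. arXiv:2103.08155.
- Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42.
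- Eckerle, J.; Chen, J.; Sturtevant, N. R.; Zilles, S.; and Holte, R. C. 2017. Sufficient conditions for node expansion in bidirectional heuristic search. *ICAPS*.
- Erlebach, T.; Hoffmann, M.; and de Lima, M. S. 2021. Round-competitive algorithms for uncertainty problems with parallel queries. *STACS*. arXiv:2101.05032.
- Haeupler, B.; Hladík, R.; Rozhoň, V.; Tarjan, R. E.; and Tětek, J. 2025. Bidirectional Dijkstra's algorithm is instance-optimal. *SOSA*.
- Kou, L.; Markowsky, G.; and Berman, L. 1981. A fast algorithm for Steiner trees. *Acta Informatica* 15.
- Shaham, E.; Felner, A.; Sturtevant, N. R.; and Rosenschein, J. S. 2018. Minimizing node expansions in bidirectional search with consistent heuristics. *SoCS*.
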